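# Sharp Crossing Bounds for Vicinity Ghost Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the analysis of vicinal risk minimization (VRM) by Zhang, Hsieh and Tao (2018), each sample point is matched with a nearby point of an independent ghost sample. We ask how few of the matched pairs a hypothesis can be allowed to separate. The distribution on $\mathbb R^K$ is arbitrary, and the hypotheses are polynomial thresholds whose degree $D$ may grow with the sample size $N$. We determine the answer, up to constants depending only on $K$, for all $D\le N^{1/K}$. It is $D\sqrt{N\log(eN/D^2)}$ in the plane and $DN^{1-1/K}$ for $K\ge3$. For $K\geq 3$, a single matching attains the optimal order for all degrees at once. In the plane, a single matching achieves $C_\eta D^{1+\eta}\sqrt{N\log(eN)}$ for all degrees, for any fixed $\eta>0$. The planar bounds rest on a matching theorem for graphs that assumes no isoperimetric inequality. Finally, we determine how much a vicinal function must disturb the losses in order to reproduce the underlying distribution.

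**Keywords:** vicinal risk minimization, ghost sample, optimal matching, crossing number, polynomial partitioning

## 1. Introduction

Let $\mathcal Z\subset\mathbb R^K$, $K\ge2$, be a space of input–output pairs carrying a distribution $\mathrm P$, and let $\mathcal F$ be a class of losses $f:\mathcal Z\to[0,1]$. Given an i.i.d. sample $\mathbf Z=(z_1,\dots,z_N)$, the expected and empirical risks are
$$\mathrm Rf=\int f\,d\mathrm P,\qquad \widehat{\mathrm R}f=\frac1N\sum_{n=1}^Nf(z_n).$$
The classical way to compare them uses a *ghost sample* $\mathbf Z'=(z_1',\dots,z_N')$, which is an independent copy of $\mathbf Z$.

### 1.1 Vicinal Risk Minimization and Ghost Samples

VRM (Vapnik, 1999; Chapelle et al., 2001) spreads each $z_n$ into a probability measure $\mathrm V_n$, its vicinal function. It then minimizes the risk under $\mathrm P_\nu=\frac1N\sum_n\mathrm V_n$. To study VRM, Zhang, Hsieh and Tao (2018) reorder the ghost sample by
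$$\pi_*=\arg\min_\pi\sum_{n=1}^N\|z'_{\pi(n)}-z_n\|_2 ,$$
and call the result the *vicinity ghost samples*. Their bounds depend on the $\ell_1$ covering numbers of a *difference function class* on the matched pairs. For Dirac vicinities, this class consists of the functions $(z',z)\mapsto f(z')-f(z)$.

For a general permutation $\pi$, the $\ell_1$ radius of that class is $1/N$ times
$$\mathrm{cr}(\mathcal F,\pi):=\sup_{f\in\mathcal F}\sum_{n=1}^N\big|f(z_n)-f(z'_{\pi(n)})\big| .$$
This quantity measures closeness as the hypotheses see it. Since a learner uses richer models as it gets more data, we ask:

> How small can $\mathrm{cr}(\mathcal F,\pi)$ be made, for an arbitrary distribution, when $\mathcal F$ grows with $N$? Can one choice of vicinity ghosts serve every model size?

### 1.2 Matchings and Crossing Numbers

For uniform samples in the unit square, the minimal total length of a matching has order $\sqrt{N\log N}$ (Ajtai, Komlós and Tusnády, 1984). Talagrand (1992) extended the upper bound to all distributions on the square. For $K\ge3$ the order is $N^{1-1/K}$; see Bobkov and Ledoux (2021). Armegioiu et al. (2026) recently found the exact constant on the two-dimensional torus. Total length is proportional to the *average* number of pairs separated by a random hyperplane, so it does not control the worst hypothesis.

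The worst hypothesis is the subject of the theory of low-crossing matchings (Chazelle and Welzl, 1989; Haussler, 1995; Csikós and Mustafa, 2026). For a fixed degree, any $2N$ points can be paired so that each polynomial separates $O(N^{1-1/K})$ pairs. Kaplan, Matoušek and Sharir (2012) reproved the hyperplane case by polynomial partitioning. These matchings may pair two points of the same sample, so they do not define vicinity ghosts. A coupling distance between learning problems, related to $\mathrm{cr}$, was introduced by Mémoli, Vose and Williamson (2024).

### 1.3 Overview of Main Results

We study both questions for polynomial thresholds. The contribution is the exact joint dependence on sample size and degree, together with simultaneous control of all degrees.

We first reduce the problem to the Rademacher complexity of functions that are Lipschitz for a metric chosen *after* the random signs are seen. For $K\ge3$, polynomial partitioning then gives the sharp bound. In the plane, that argument gives a logarithm in place of its square root, and two more steps are needed. The first treats a fixed arrangement of curves, using only the numbers of its crossings and components. The second removes the adaptive choice of metric, by sampling curves on a doubly exponential sequence of scales.

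Section 2 defines the crossing number of vicinity ghost samples, and Section 3 develops the complexity bounds. Section 4 states the main results, and Section 5 concludes. Appendix A lists the published results we use, and Appendix B contains the proofs. Constants $c,C>0$ depend only on $K$, and $C_\eta$ also depends on $\eta$. The $\sigma_n$ are independent uniform signs.

## 2. Vicinity Ghost Samples

For a real polynomial $q$, let $\mathbf 1_q$ be the indicator of $\{q>0\}$ and let $\mathrm{Zer}(q)$ be its zero set. The *cells* of $q$ are the connected components of $\mathbb R^K\setminus\mathrm{Zer}(q)$.

**Definition 1 (Crossing Number).** For an integer $D\ge1$ and a permutation $\pi$, let
$$\mathrm{cr}_D(\pi):=\max_{\deg q\le D}\#\{n:\mathbf 1_q(z_n)\ne\mathbf 1_q(z'_{\pi(n)})\}.$$

This is a Borel function of the samples, by the Tarski–Seidenberg theorem.

We say that $\mathcal F$ has *type $(s,D)$* if every set $\{f>t\}$, $f\in\mathcal F$, is a Boolean combination of at most $s$ sets $\{q>0\}$ with $\deg q\le D$. Integrating over $t\in[0,1]$ gives
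$$\mathrm{cr}(\mathcal F,\pi)\le s\,\mathrm{cr}_D(\pi).\tag{1}$$
Thus the difference function class is covered by a single $\ell_1$ ball of radius $2s\,\mathrm{cr}_D(\pi)/N$.

The Euclidean choice $\pi_*$ admits no useful distribution-free bound.

**Proposition 2.** *Let $K\ge3$. For every $N$ there is $\delta>0$ such that $\mathbb E\,\mathrm{cr}_1(\pi_*)\ge N/3$ for the uniform distribution on $[0,1]^{K-1}\times[0,\delta]$.*

The same example contradicts the distribution-free tail bound for the empirical cdf distance stated in Section 2 of Zhang, Hsieh and Tao (2018); see Appendix B.1. We do not use that bound. Instead, we choose $\pi$ to minimize crossing numbers.

## 3. Difference Function Classes

The following class is dual to the problem of making the difference function class small.

**Definition 3 (Lipschitz Hull).** For a finitely supported probability measure $\mu$ on $\mathcal F$, put $d_\mu(x,y)=\int|f(x)-f(y)|\,d\mu(f)$. Let $\mathcal L(\mathcal F)$ consist of the functions $u:\mathcal Z\to[0,1]$ that are 1-Lipschitz for some $d_\mu$. Define
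$$\mathfrak R_N(\mathcal F):=\sup_{x_1,\dots,x_N}\mathbb E\sup_{u\in\mathcal L(\mathcal F)}\sum_{n=1}^N\sigma_nu(x_n).$$

**Lemma 4.** *For every distribution, $\mathbb E\min_\pi\mathrm{cr}(\mathcal F,\pi)\le C\,\mathfrak R_N(\mathcal F)$.*

The proof rounds a fractional matching repeatedly, in the spirit of Har-Peled (2009).

A *polynomial metric* is a pseudometric given by a finite sum $d(x,y)=\sum_qw_q|\mathbf 1_q(x)-\mathbf 1_q(y)|$ with $w_q\ge0$. Its *weight* is $\sum_qw_q\deg q$.

A class $\mathcal W$ *$t$-shatters* a finite set $X$ if there are levels $(\gamma_x)_{x\in X}$ with the following property. For each $J\subset X$, some $u\in\mathcal W$ satisfies $u(x)\ge\gamma_x+t$ on $J$ and $u(x)\le\gamma_x$ on $X\setminus J$. Let $\mathrm{fat}(\mathcal W,t)$ be the largest size of such a set.

**Lemma 5.** *Let $A\ge1$, and let $h$ be a nonzero polynomial of degree at most $A$. Let $\mathcal W$ be a class of functions on a subset of $\mathbb R^K\setminus\mathrm{Zer}(h)$. Suppose that for each $u\in\mathcal W$ there is a polynomial metric of weight at most $A$ for which $u$ is 1-Lipschitz within every cell of $h$. Then*
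$$\mathrm{fat}(\mathcal W,t)\le C(A/t)^K\qquad(0<t\le1).$$

The proof pairs points inside the cells of a partition, following Kaplan, Matoušek and Sharir (2012).

The next result is the main tool in the plane. For a set $S$ of vertices of a graph, $\partial S$ denotes the set of edges with exactly one endpoint in $S$.

**Theorem 6.** *Consider a finite connected multigraph on $\mathcal V\cup\{o\}$ in which every vertex of $\mathcal V$ has degree at most $4$. For $H\ge2$, let $\mathcal U$ be the set of functions $u$ on the vertices such that:*

- *$u(o)=0$ and $|u|\le H$;*
- *for every nonempty connected $S\subset\mathcal V$, the oscillation of $u$ on $S$ together with its neighbors in $\mathcal V$ is at most $2|\partial S|$.*

*Then, for any vertices $v_1,\dots,v_N$,*
$$\mathbb E\sup_{u\in\mathcal U}\sum_{n=1}^N\sigma_nu(v_n)\le C\sqrt{\big(|\mathcal V|+H^2\deg o\big)\,N\log H}.$$

Enclosing Lipschitz functions in an ellipsoid is a familiar route to planar matching theorems (Talagrand, 2021; Bobkov and Ledoux, 2021). Bounding resistance by isoperimetry is also known (Benjamini and Kozma, 2005). Our graph may have long thin necks, so we construct the ellipsoid by contracting them one scale at a time.

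## 4. Main Results

We first present the crossing bounds and then apply them to vicinal functions.

### 4.1 Crossing Bounds for Vicinity Ghost Samples

For integers $1\le D\le N^{1/K}$, denote
$$\rho_K(N,D):=\begin{cases}D\sqrt{N\log(eN/D^2)},&K=2,\\[2pt] DN^{1-1/K},&K\ge3.\end{cases}$$

**Theorem 7.** *Let $\mathrm P$ be any distribution on $\mathbb R^K$.*

*(i) If $K\ge3$, then*
$$\mathbb E\min_\pi\sup_{D\ge1}\frac{\mathrm{cr}_D(\pi)}D\le CN^{1-1/K}.$$

*(ii) If $K=2$, $0<\eta\le1$ and $D\le\sqrt N$, then*
$$\mathbb E\min_\pi\sup_{a=1,2,\dots}\frac{\mathrm{cr}_{aD}(\pi)}{a^{1+\eta}}\le C_\eta\,\rho_2(N,D).$$

*In both cases, the minimum exceeds its expectation by more than $N\xi$ with probability at most $e^{-N\xi^2}$, for every $\xi>0$.*

The minimizing permutation in (i) depends only on the two samples, and it serves all degrees. Taking $D=1$ in (ii) gives one planar matching with $\mathrm{cr}_a\le C_\eta a^{1+\eta}\sqrt{N\log(eN)}$ for all $a$, with high probability. The next theorem shows that $\rho_K$ cannot be improved, even by a matching tailored to a single degree.

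**Theorem 8.** *For all $K\ge2$ and $1\le D\le N^{1/K}$,*
$$c\,\rho_K(N,D)\le\sup_{\mathrm P}\,\mathbb E\min_\pi\mathrm{cr}_D(\pi)\le C\rho_K(N,D).$$
*The lower bound holds for the uniform distribution on $[0,1]^K$.*

By monotonicity, the order is $N$ for larger $D$. Hence a vanishing fraction of separated pairs can be guaranteed for all distributions exactly when $D^K=o(N)$.

### 4.2 Analysis of Vicinal Functions

Call vicinal functions $\mathrm V_1,\dots,\mathrm V_N$ *exact* if $\mathrm P_\nu=\mathrm P$, so that the vicinal risk equals the expected risk. They may depend on $\mathrm P$ and on all of $\mathbf Z$. The disturbance that they cause to the losses is
$$\Delta(\mathcal F):=\sup_{f\in\mathcal F}\frac1N\sum_{n=1}^N\int|f(z)-f(z_n)|\,d\mathrm V_n(z).$$

**Corollary 9.** *Let $D\le N^{1/K}$. For every $\mathrm P$ there are exact vicinal functions such that every class of type $(s,D)$ satisfies*
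$$\mathbb E\,\Delta(\mathcal F)\le Cs\,\rho_K(N,D)/N .$$
*For $K\ge3$, they can be chosen independently of $D$. Conversely, if $\mathrm P$ is uniform on $[0,1]^K$ and $\mathcal F=\{\mathbf 1_q:\deg q\le D\}$, then all exact vicinal functions satisfy $\mathbb E\,\Delta(\mathcal F)\ge c\,\rho_K(N,D)/N$.*

The upper bound is an existence statement, since these vicinal functions use $\mathrm P$. The lower bound applies even to a learner who knows $\mathrm P$.

## 5. Conclusion

We determined the optimal crossing number of vicinity ghost samples as a function of both the sample size and the degree. The uniform distribution is extremal up to constants. For $K\ge3$, one matching has the optimal order for all degrees, whereas the Euclidean matching can have a linear crossing number.

In the plane our bound is sharp for each prescribed degree, but the simultaneous bound loses a factor $a^\eta$. We do not know whether Theorem 7(ii) holds with $\eta=0$.

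## Appendix A. Useful Inequalities

### A.1 Probabilistic Inequalities

We use symmetrization, contraction, Khintchine's inequality and Sauer's lemma in their standard forms. We also use the bounded differences inequality (Boucheron, Lugosi and Massart, 2013) and the following consequence of it. If $Y_1,\dots,Y_p$ are functions of $N$ independent signs, and flipping one sign changes each $Y_j$ by at most $2H$, then
$$\mathbb E\max_jY_j\le\max_j\mathbb EY_j+H\sqrt{2N\log p}.\tag{2}$$

**Lemma 10** (Rudelson and Vershynin, 2006, Theorem 1.2, combined with Dudley's inequality). *For any class $\mathcal W$ of $[0,1]$-valued functions and any points $x_1,\dots,x_N$,*
$$\mathbb E\sup_{u\in\mathcal W}\sum_n\sigma_nu(x_n)\le C\sqrt N\int_0^1\sqrt{\min\{N,\mathrm{fat}(\mathcal W,t)\}}\,dt .$$

**Lemma 11** (Ajtai, Komlós and Tusnády, 1984; Bobkov and Ledoux, 2021, Section 7). *For two independent uniform samples of size $k\ge1$ on the flat torus $\mathbb R^2/\mathbb Z^2$,*
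$$\mathbb E\sup_{u\ 1\text{-Lipschitz}}\ \sum_{i\le k}\big(u(z_i)-u(z_i')\big)\ge c\sqrt{k\log(ek)} .$$

### A.2 Inequalities for Polynomials

**Lemma 12.** *Let $r,r'\ge1$ be integers.*

*(a) (Guth and Katz, 2015) For every finite $X\subset\mathbb R^K$, some nonzero polynomial of degree at most $r$ has at most $C|X|/r^K$ points of $X$ in each cell.*

*(b) (Warren, 1968) A nonzero polynomial of degree at most $r$ has at most $Cr^K$ cells.*

*(c) (Barone and Basu, 2012) If $q,g$ are nonzero, $\deg q\le r'$ and $\deg g\le r$, then $\mathrm{Zer}(q)\setminus\mathrm{Zer}(g)$ has at most $Cr'\max\{r,r'\}^{K-1}$ connected components.*

Call a tuple of points *generic* if the points are distinct and, for every $r$, no nonzero polynomial of degree at most $r$ vanishes on $\binom{r+K}K$ of them. Generic tuples are dense.

Suppose finitely many points and polynomials are given. Replacing each $q$ by $q-\delta$, for small $\delta>0$, preserves the values $\mathbf 1_q(x)$ at these points and makes every $q(x)$ nonzero. We can then move the points to a generic position without changing any of those values.

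## Appendix B. Proofs of Main Results

### B.1 Proof of Proposition 2

Write $z_n=(x_n,\delta t_n)$ and $z_n'=(x_n',\delta t_n')$, where $t_n,t_n'$ are uniform on $[0,1]$.

The shortest matching $\pi_0$ between $(x_n)$ and $(x_n')$ is almost surely unique. Indeed, the difference between the costs of two permutations is a nonzero analytic function on the set of configurations of distinct points. That set is connected because $K-1\ge2$. Hence, almost surely, $\pi_*=\pi_0$ for all small $\delta$.

The pairs $(t_n,t'_{\pi_0(n)})$ are i.i.d. and uniform on $[0,1]^2$. So the expected number of $\pi_*$-pairs separated by the hyperplane at height $\delta/2$ tends to $N/2$ as $\delta\to0$. ∎

For large $N$ and small $\delta$, with probability close to one, some pair has $t_n<1/8$ and $t'_{\pi_*(n)}>7/8$. With probability close to one, its empirical cdf distance then exceeds $1/2$. This justifies the comment after Proposition 2.

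### B.2 Proof of Lemma 4

Write $\mathfrak R_n=\mathfrak R_n(\mathcal F)$ and $\mathcal L=\mathcal L(\mathcal F)$. By Jensen's inequality, $\mathfrak R_n$ is nondecreasing. Repeating each of $n$ points $k$ times and applying Jensen's and Khintchine's inequalities gives $\mathfrak R_{kn}\ge\mathbb E|\sigma_1+\dots+\sigma_k|\,\mathfrak R_n\ge c\sqrt k\,\mathfrak R_n$. Therefore
$$\mathfrak R_n\le C\sqrt{n/N}\,\mathfrak R_N\qquad(n\le N).\tag{3}$$

For $n$-tuples $x,y$, put
$$\kappa(x,y)=\min_\pi\sup_{f\in\mathcal F}\sum_i|f(x_i)-f(y_{\pi(i)})|,\qquad W(x,y)=\sup_{u\in\mathcal L}\sum_i\big(u(x_i)-u(y_i)\big).$$
By Kantorovich duality and the minimax theorem,
$$W(x,y)=\sup_\mu\min_w\sum_{i,j}w_{ij}d_\mu(x_i,y_j)=\min_w\sup_{f\in\mathcal F}\sum_{i,j}w_{ij}|f(x_i)-f(y_j)|,$$
where $w$ ranges over doubly stochastic matrices. Let $G(n)=\sup_{x,y}(\kappa-W)\in[0,n]$, with $G(0)=0$.

Take a minimizing $w$. Draw $T(1),\dots,T(n)$ independently with $\mathbb P\{T(i)=j\}=w_{ij}$, and set $x_i'=y_{T(i)}$. Symmetrization, contraction and the inclusion $\mathcal F\subset\mathcal L$ give
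$$\mathbb E\,\kappa(x,x')\le W(x,y)+2\,\mathbb E\sup_f\sum_i\sigma_i\big(f(x_i)-f(x_i')\big)\le W(x,y)+4\mathfrak R_n .$$
Since $\mathbb E\sum_iu(x_i')=\sum_ju(y_j)$, symmetrization also gives $\mathbb EW(x',y)\le2\mathfrak R_n$.

Let $U$ be the number of indices missed by $T$. Then $\mathbb EU=\sum_j\prod_i(1-w_{ij})\le n/e$. Match each $y_j$ that was hit with one of its copies in $x'$. The remaining $U$-tuples have the same value of $W$, so $\kappa(x',y)\le W(x',y)+G(U)$. The triangle inequality for $\kappa$ yields
$$\kappa(x,y)-W(x,y)\le6\mathfrak R_n+\mathbb EG(U).$$

Put $\Gamma=\max_{1\le n\le N}G(n)/\sqrt n$. By (3) and Jensen's inequality, $\Gamma\le C\mathfrak R_N/\sqrt N+e^{-1/2}\Gamma$. Hence $G(N)\le C\mathfrak R_N$. Finally, $\mathbb EW(\mathbf Z,\mathbf Z')\le2\mathfrak R_N$ by symmetrization. ∎

### B.3 Proof of Lemma 5

Let $X$ be $t$-shattered by functions $u_J$, $J\subset X$. Let $d$ be the average of their metrics, which has weight at most $A$.

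Take distinct $x,y\in X$ in the same cell of $h$, with $\gamma_x\ge\gamma_y$. A quarter of the sets $J$ contain $x$ but not $y$, and for these $u_J(x)-u_J(y)\ge t$. Thus $d(x,y)\ge t/4$. By Section A.2 we may assume that $X$ is generic.

Let $r=\lfloor c_0|X|^{1/K}\rfloor$ for a small constant $c_0$. If $r<A$, the lemma holds. Otherwise take $g$ from Lemma 12(a), so that $\deg(gh)\le2r$. For small $c_0$, at most $|X|/4$ points lie on $\mathrm{Zer}(g)$, and $gh$ has at most $|X|/4$ cells. We can therefore form at least $|X|/4$ disjoint pairs, each inside a cell of $gh$. Each cell holds at most $C$ pairs.

A polynomial $q$ separates a pair only if $\mathrm{Zer}(q)$ meets the cell of that pair. This happens for at most $Cr^{K-1}\deg q$ cells, by Lemma 12(c) if $\deg q\le2r$ and by Lemma 12(b) otherwise. Summing $d$ over the pairs gives
$$t|X|/16\le CAr^{K-1}\le CA|X|^{1-1/K},$$
which is the claim. ∎

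### B.4 Proof of Theorem 6

We construct a nonnegative quadratic form $\mathcal E$ such that
$$\mathcal E(u)\le C(|\mathcal V|+H^2\deg o)\quad\text{for all }u\in\mathcal U,\tag{4}$$
$$u(v)^2\le C\log H\cdot\mathcal E(u)\quad\text{for all }v\text{ and all real }u\text{ with }u(o)=0.\tag{5}$$
This suffices. By (5), $\mathcal E^{1/2}$ is a Hilbert norm on $\{u:u(o)=0\}$, and each evaluation functional has squared norm at most $C\log H$. So the functional $u\mapsto\sum_n\sigma_nu(v_n)$ has expected squared norm at most $CN\log H$. Now apply (4).

**Step 1: Clusters.** Let $k_*=\lceil\log_2H\rceil+1$. We build successively coarser partitions $\mathcal Q_2,\dots,\mathcal Q_{k_*}$ of $\mathcal V$ into connected clusters. Each cluster $Q$ has a *size* $r_Q\ge|\partial Q|$. The *volume* of a union of clusters is the sum of their squared sizes.

The partition $\mathcal Q_2$ consists of singletons, each of size $4$. For $k\ge3$, start from $\mathcal Q_{k-1}$ and repeat the following operation for as long as possible:

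> If a connected union $S$ of current clusters has $|\partial S|\le2^k$ and volume at least $2\cdot4^k$, merge it into one cluster of size $2^k$.

Each merge reduces the number of clusters, so the process stops. Call the result $\mathcal Q_k$, and write $\mathrm{vol}_k$ for its volume. Merging never increases volume.

For $k\geq3$, a cluster of size $2^k$ in $\mathcal Q_k$ is a union of clusters of $\mathcal Q_{k-1}$, its *children*. Their total volume is at least $2\cdot4^k$. Let $\Sigma=\sum_Qr_Q^2$, summed over the distinct clusters in $\bigcup_k\mathcal Q_k$. Each cluster is a child at most once, so $\Sigma\le16|\mathcal V|+\Sigma/2$. Hence $\Sigma\le32|\mathcal V|$.

We claim that every union $S$ of clusters of $\mathcal Q_k$ satisfies
$$\mathrm{vol}_k(S)\ge4^k\ \Longrightarrow\ |\partial S|\ge2^k/12.\tag{6}$$
For $k=2$ this holds because the graph is connected. Let $k\ge3$. We may assume that every component $S'$ of $S$ has $1\le b:=|\partial S'|\le2^k$. Let $j\ge3$ be least with $b\le2^j$. Then $j\le k$ and $2^j\le8b$. No merge was possible at the end of stage $j$, so
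$$\mathrm{vol}_k(S')\le\mathrm{vol}_j(S')<2\cdot4^j\le128b^2 .$$
Summing over components gives $4^k\le128|\partial S|^2$, which proves (6).

**Step 2: The form.** Fix a vertex in each cluster $Q$, and let $u_Q$ be the value of $u$ there. Fix an endpoint of each edge $e$, choosing $o$ whenever possible, and let $u_e$ be the value there. Set $\mathcal E=\mathcal E_1+\mathcal E_2+\mathcal E_3$, where
$$\mathcal E_1=\sum_Q\sum_{e\in\partial Q}\frac{(u_Q-u_e)^2}{r_Q},\qquad
\mathcal E_2=\sum_Q\ \sum_{Q'\text{ child of }Q}\frac{r_{Q'}^2}{r_Q^2}(u_{Q'}-u_Q)^2,\qquad
\mathcal E_3=\sum_{Q\in\mathcal Q_{k_*}}\frac{r_Q^2}{4^{k_*}}u_Q^2 .$$

Let $u\in\mathcal U$. Every difference in $\mathcal E_1$ and $\mathcal E_2$ is at most $2r_Q$ in absolute value, except for edges at $o$. An edge at $o$ leaves at most one cluster of each size, so it contributes at most $H^2$ in total. Thus $\mathcal E_1\le4\Sigma+H^2\deg o$, $\mathcal E_2\le4\Sigma$ and $\mathcal E_3\le\Sigma$. This proves (4).

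**Step 3: Proof of (5).** Regard $o$ as an additional cluster of value $0$ and infinite volume, which is never merged. We construct levels $u(v)=t_2\ge s_2\ge t_3\ge\dots\ge t_{k_*}$ such that
$$\mathrm{vol}_k\{Q:u_Q\ge t_k\}\ge4^k .\tag{7}$$
This holds for $k=2$, by the singleton $\{v\}$. Given $t_k$, let $s_k$ be the largest $s\le t_k$ with $\mathrm{vol}_k\{u_Q\ge s\}\ge8\cdot4^k$.

Suppose $s_k<t_k$. In $\mathcal Q_k$, put $S_0=\{u_Q\ge t_k\}$ and $S_1=\{u_Q>s_k\}$. Then $\mathrm{vol}_k(S_1)<8\cdot4^k$, so $o\notin S_1$. By (6), (7) and Menger's theorem, the graph with its clusters contracted has $p=\lceil2^k/12\rceil$ edge-disjoint paths from $S_0$ to the complement of $S_1$. Stop each path when it first leaves $S_1$.

Consider the incidences $(Q,e)$ on these paths, with $Q\ne o$. They are distinct, and the sum of $r_Q$ over them is at most
$$\sum_{Q\in S_1}r_Q|\partial Q|+p2^k\le9\cdot4^k .$$
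Let $\theta_k$ denote clipping to $[s_k,t_k]$. Along each path, $\theta_k\circ u$ drops from $t_k$ to $s_k$. By Cauchy–Schwarz,
$$p(t_k-s_k)\le\sum_{(Q,e)}|\theta_k(u_Q)-\theta_k(u_e)|\le3\cdot2^k\,\mathcal E_1(\theta_k\circ u)^{1/2}.$$
Hence $t_k-s_k\le36\,\mathcal E_1(\theta_k\circ u)^{1/2}$. This also holds when $s_k=t_k$.

Next, let $\delta_k\geq0$ be the square root of the part of $\mathcal E_2(u)$ coming from parents of size $2^{k+1}$. Set $t_{k+1}=s_k-\delta_k$. Consider the clusters of $\mathcal Q_k$ with value at least $s_k$.

- If those that survive in $\mathcal Q_{k+1}$ have volume at least $4^{k+1}$, then (7) holds for $k+1$.
- Otherwise those that were merged have volume at least $4^{k+1}$, so their coefficients in $\delta_k^2$ sum to at least $1$. One of them therefore has a value within $\delta_k$ of its parent's. That parent has volume $4^{k+1}$ and value at least $t_{k+1}$, so again (7) holds.

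At the last stage, (7) gives $t_{k_*}\le\mathcal E_3(u)^{1/2}$. The intervals $[s_k,t_k]$ have disjoint interiors, so $\sum_k\mathcal E_1(\theta_k\circ u)\le\mathcal E_1(u)$. Also $\sum_k\delta_k^2=\mathcal E_2(u)$. Therefore
$$u(v)=t_{k_*}+\sum_{k=2}^{k_*-1}(t_k-s_k+\delta_k)\le C\sqrt{k_*\,\mathcal E(u)} .$$
Applying this to $-u$ as well proves (5). ∎

### B.5 Proof of Theorem 7

Changing one of the $2N$ points changes either minimum by at most $1$. The tail bound therefore follows from the bounded differences inequality.

**Part (i).** Take $\mathcal F=\{\mathbf 1_q/D:D\ge1,\ \deg q\le D\}$. Every $d_\mu$ has weight at most $1$. Lemma 5 with $h=1$, together with Lemma 10, gives
$$\mathfrak R_N(\mathcal F)\le C\sqrt N\int_0^1\min\{\sqrt N,t^{-K/2}\}\,dt\le CN^{1-1/K}.$$
Now apply Lemma 4.

**Part (ii).** Put $M=N/D^2$ and $L=\log(eM)$. Take $\mathcal F=\{a^{-1-\eta}\mathbf 1_q:a\in\mathbb N,\ \deg q\le aD\}$. Fix points $x_1,\dots,x_N$, and write $\mathrm{Rad}(\mathcal W)=\mathbb E\sup_{u\in\mathcal W}\sum_n\sigma_nu(x_n)$. By Lemma 4, it suffices to prove
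$$\mathrm{Rad}(\mathcal L(\mathcal F))\le C_\eta D\sqrt{NL}.\tag{8}$$

There are finitely many patterns $(\mathbf 1_q(x_n))_n$. Apply the perturbation of Section A.2 to a polynomial of least degree for each pattern. This can only enlarge the set of vectors $(u(x_n))_n$, so we may assume the points are generic.

By Lemma 12(a), fix $h$ of degree at most $CD$ with at most $M$ points in each cell. At most $CD^2\le CD\sqrt N$ points lie on $\mathrm{Zer}(h)$, and we discard them. From now on, "cell" means a cell of $h$.

An *$(A,B)$-list* is a finite sequence $\mathbf q=(q_\ell)$ of polynomials, with repetitions allowed, such that $\deg q_\ell\le a_\ell D$ for positive integers $a_\ell$ satisfying
$$\sum_\ell a_\ell\le A,\qquad \sum_\ell a_\ell^2\le B.$$
Let $d_{\mathbf q}(x,y)=\sum_\ell|\mathbf 1_{q_\ell}(x)-\mathbf 1_{q_\ell}(y)|$. Let $\mathcal U(A,B,H)$ consist of the functions $u$ on the points such that $|u|\le H$ and, for some $(A,B)$-list, $u$ is 1-Lipschitz for $d_{\mathbf q}$ within every cell.

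Steps 1 and 2 show that, for $A,B\ge1$ and $H\ge2$,
$$\mathrm{Rad}\,\mathcal U(A,B,H)\le CD\sqrt N\Big(A\sqrt{\log H}+H\sqrt{B(L+\log H)}\Big).\tag{9}$$

**Step 1: A fixed list.** Subtract small positive constants from the $q_\ell$, preserving their patterns. By Sard's theorem, we may assume that their zero sets are smooth curves that avoid the points, cross transversally and have no triple points. Extend each $u$ to the whole of each cell, keeping its Lipschitz property and the bound $H$.

On each component of $\mathrm{Zer}(q_\ell)\setminus\mathrm{Zer}(h)$, place a *marker* away from the crossings. Let $\mathcal V$ consist of the markers and the crossings outside $\mathrm{Zer}(h)$. Join consecutive vertices along each component, omitting loops, and join every marker to a new vertex $o$. Each edge is associated with one index $\ell$.

The graph is connected, and degrees in $\mathcal V$ are at most $4$. Bézout's theorem and Lemma 12(c) give
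$$|\mathcal V|\le CA^2D^2,\qquad\deg o\le CBD^2 .$$

We check the oscillation condition of Theorem 6. A connected $S\subset\mathcal V$, together with its incident arcs, is a connected subset of one cell. If $\mathbf 1_{q_\ell}$ is not constant on this subset, then $q_\ell$ vanishes at a vertex of $S$ or at a neighbor.

- If it vanishes at a vertex of $S$, follow its curve to the marker and then to $o$. This path uses an edge of $\partial S$ associated with $\ell$.
- Otherwise, its curve is the second curve through the outer endpoint of an edge of $\partial S$.

There are thus at most $2|\partial S|$ such indices $\ell$, as required.

Call the cells of $h\prod_\ell q_\ell$ *faces*. There are at most $CA^2D^2$ faces, and $u$ is constant on each. A face $F$ that is not a whole cell has a boundary point inside its cell, lying on one of the curves. Sliding from that point towards the marker, we reach a first vertex $v_F$, which is at $d_{\mathbf q}$-distance at most $2$ from $F$. For the at most $CD^2$ faces that are whole cells, put $v_F=o$, with $u(o)=0$.

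We have $\mathbb E|\sum_{x_n\in F}\sigma_n|\le\sqrt{\#\{n:x_n\in F\}}$. By Cauchy–Schwarz, replacing every $x_n\in F$ by $v_F$ therefore costs at most $C(A+H)D\sqrt N$. Theorem 6 now bounds the Rademacher average for this list by
$$CD\sqrt{(A^2+H^2B)N\log H}.$$

**Step 2: All lists.** Polynomial thresholds of degree at most $aD$ have VC dimension $\binom{aD+2}2$. By Sauer's lemma they have at most $\exp(Ca^2D^2L)$ patterns on the points. There are at most $2^B$ possible sequences $(a_\ell)$. So the $(A,B)$-lists have at most $\exp(CBD^2L)$ distinct sequences of patterns. Step 1 and (2) give (9).

**Step 3: Approximation by lists.** Let $u\in\mathcal L(\mathcal F)$. It is 1-Lipschitz for a polynomial metric $d$ whose coefficients satisfy $\sum_qw_qa_q^{1+\eta}\le1$, where $\deg q\le a_qD$.

Fix $0<\varepsilon<1$, and let $m=\lceil32L/\varepsilon\rceil$. Drop the polynomials with $a_q>1/\varepsilon$, whose coefficients sum to at most $\varepsilon$. Form a list $\mathbf q$ containing, independently, $\mathrm{Poisson}(mw_q)$ copies of each remaining $q$. Then
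$$\mathbb E\sum_\ell a_\ell\le m,\qquad\mathbb E\sum_\ell a_\ell^2\le m\varepsilon^{\eta-1}.$$

If $d(x,y)\ge2\varepsilon$, then $d_{\mathbf q}(x,y)$ is Poisson with mean at least $md(x,y)/2\ge32L$. By the Chernoff bound, it is below half its mean with probability at most $e^{-4L}$. Call a cell *good* if
$$d\le4d_{\mathbf q}/m+2\varepsilon$$
for all pairs of its points, and *bad* otherwise. A cell is bad with probability at most $M^2e^{-4L}\le M^{-2}$. By three applications of Markov's inequality, there is a $(4m,4m\varepsilon^{\eta-1})$-list for which at most $4N/M^2$ points lie in bad cells.

For a point $x$ in a good cell, define
$$u^\varepsilon(x)=\frac1m\min_y\big(\lfloor mu(y)\rfloor+4d_{\mathbf q}(x,y)\big),$$
where $y$ ranges over the points $x_n$ of that cell. This function takes values in $\{0,1/m,\dots,1\}$ and is $(4/m)$-Lipschitz for $d_{\mathbf q}$ within the cell. It satisfies $u-3\varepsilon\le u^\varepsilon\le u$.

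**Step 4: Chaining.** Set $\varepsilon_0=(2L)^{-4/\eta}$ and $\varepsilon_j=\varepsilon_{j-1}^{1+\eta/4}$. Let $J$ be the first index with $\varepsilon_J\le M^{-1/2}$, so that $J+1\le C_\eta M$. Apply Step 3 with each $\varepsilon_j$, $0\le j\le J$, to obtain $m_j$ and $\mathbf q_j$. Put $u_j=u^{\varepsilon_j}$ on the cells that are good for all these lists, and $u_j=0$ elsewhere. Then
$$\sum_n|u(x_n)-u_J(x_n)|\le3N\varepsilon_J+4(J+1)N/M^2\le C_\eta D\sqrt N.\tag{10}$$

For $1\le j\le J$, join $\mathbf q_j$ with $\lceil m_j/m_{j-1}\rceil$ copies of $\mathbf q_{j-1}$. The resulting list shows that
$$\tfrac14m_j(u_j-u_{j-1})\in\mathcal U\big(12m_j,\ 12m_j\varepsilon_j^{\eta-1},\ m_j\varepsilon_{j-1}\big),$$
and this class does not depend on $u$. Moreover, $\log m_j\le C\log(1/\varepsilon_j)\le CL$. By (9), the $j$th increment contributes at most
$$CD\sqrt N\Big(\sqrt{\log(1/\varepsilon_j)}+L\,\varepsilon_{j-1}\varepsilon_j^{\eta/2-1}\Big)$$
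to the Rademacher average. The second term in the bracket is at most $L\varepsilon_0^{\eta/4}=1/2$, so the first term dominates. The first term grows geometrically in $j$ and is at most $\sqrt L$. All increments together thus contribute at most $C_\eta D\sqrt{NL}$.

It remains to treat the class $\mathcal W$ of all possible $u_0$. Write $m=m_0$. Lemma 5 gives $\mathrm{fat}(\mathcal W,t)\le CD^2/t^2$. Each $u_0$ is determined by the patterns of a $(4m,16m^2)$-list and by one of $m+1$ values on each face. Since $L\le m$, the counts in Steps 1 and 2 give
$$\mathrm{fat}(\mathcal W,t)\le\log_2|\mathcal W|\le Cm^3D^2 .$$
By Lemma 10,
$$\mathrm{Rad}(\mathcal W)\le CD\sqrt N\int_0^1\min\{t^{-1},m^{3/2}\}\,dt\le CD\sqrt N\log m\le C_\eta D\sqrt N\log(2L).$$
Adding this to (10) and the increments proves (8). ∎

### B.6 Proof of Theorem 8

The upper bound follows from Theorem 7, taking $\eta=1$ in the plane. For the lower bound, let $\mathrm P$ be uniform on $[0,1]^K$.

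Let $q$ be a product of $D$ independent factors $z^{(k)}-t$, with $k$ uniform on $\{1,\dots,K\}$ and $t$ uniform on $[0,2]$. One factor separates $z$ from $z'$ with probability $p=\|z-z'\|_1/(2K)\le1/2$. Hence $q$ separates them with probability
$$\tfrac12\big(1-(1-2p)^D\big)\ge c\min\{1,D\|z-z'\|_2\}.$$
Averaging over $q$ gives
$$\min_\pi\mathrm{cr}_D(\pi)\ge cD\,T,\qquad T:=\min_\pi\sum_n\min\{\|z_n-z'_{\pi(n)}\|_2,\ 1/D\}.\tag{11}$$
It remains to show that $\mathbb ET\ge c\,\rho_K(N,D)/D$.

**The case $K\ge3$.** By a union bound, each $z_n$ has no ghost within distance $cN^{-1/K}$ with probability at least $1/2$. Since $D\le N^{1/K}$, this gives $\mathbb ET\ge cN^{1-1/K}$.

**The case $K=2$.** For a square $S$ and a signed measure $\zeta$, let $\|\zeta\|_S$ be the supremum of $\int_Su\,d\zeta$ over 1-Lipschitz functions vanishing on the boundary of $S$. Divide $[0,1]^2$ into $D^2$ squares of side $1/D$. Such functions on these squares glue to a 1-Lipschitz function bounded by $1/(2D)$. Hence
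$$T\ge\sum_S\Big\|\sum_n(\delta_{z_n}-\delta_{z_n'})\Big\|_S .$$

On the torus, the four products of $\sin^2\pi x$ or $\cos^2\pi x$ with $\sin^2\pi y$ or $\cos^2\pi y$ sum to $1$. They split any 1-Lipschitz $u$ with $u(0)=0$ into four $C$-Lipschitz functions, each vanishing on the boundary of a translate of the unit square. Lemma 11, translation invariance and scaling therefore give
$$\mathbb E\Big\|\sum_{i\le k}(\delta_{y_i}-\delta_{y_i'})\Big\|_S\ge\frac cD\sqrt{k\log(ek)}$$
for $k\geq1$ and independent uniform points $y_i,y_i'$ in $S$.

Condition on the numbers of sample points and ghost points in $S$, and let $k$ be the smaller number. The first $k$ points of each kind form a symmetric random signed measure, independent of the remaining points. By the triangle inequality, adding the remaining points cannot reduce the expected seminorm.

Both counts are binomial with mean $M=N/D^2\ge1$. By the Paley–Zygmund inequality, $k\ge M/2$ with probability at least $1/64$. Summing over the squares gives
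$$\mathbb ET\ge cD\sqrt{M\log(eM)}=c\,\rho_2(N,D)/D,$$
as required. ∎

### B.7 Proof of Corollary 9

Let $\pi$ be a minimizer from Theorem 7, with ties broken by a fixed rule. Let $\mathrm V_n$ be the conditional law of $z'_{\pi(n)}$ given $\mathbf Z$. Since $\pi$ is a permutation, $\sum_n\mathrm V_n=N\mathrm P$. By (1),
$$\Delta(\mathcal F)\le \frac sN\,\mathbb E[\mathrm{cr}_D(\pi)\mid\mathbf Z],$$
which proves the upper bound.

Conversely, exact vicinal functions for $\mathbf Z$ and for $\mathbf Z'$ couple both empirical measures with $\mathrm P$. Let $\Delta,\Delta'$ be their disturbances. Gluing the two couplings gives a doubly stochastic matrix $w$ with
$$\sum_{i,j}w_{ij}|\mathbf 1_q(z_i)-\mathbf 1_q(z_j')|\le N(\Delta+\Delta')\qquad(\deg q\le D).$$
Average over the random $q$ used in (11), and apply Birkhoff's theorem. This gives $N(\Delta+\Delta')\ge cDT$, and the lower bound on $\mathbb ET$ finishes the proof. ∎

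## References

M. Ajtai, J. Komlós and G. Tusnády. On optimal matchings. *Combinatorica*, 4, 1984.

V. Armegioiu, M. Goldman, F. Grotto and D. Trevisan. Exact asymptotics for the 2D Euclidean random matching problem. arXiv:2609.08717, 2026.

S. Barone and S. Basu. Refined bounds on the number of connected components of sign conditions on a variety. *Discrete & Computational Geometry*, 47, 2012.

I. Benjamini and G. Kozma. A resistance bound via an isoperimetric inequality. *Combinatorica*, 25, 2005.

S. Bobkov and M. Ledoux. A simple Fourier analytic proof of the AKT optimal matching theorem. *Annals of Applied Probability*, 31, 2021. Section numbers refer to arXiv:1909.06193.

S. Boucheron, G. Lugosi and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

O. Chapelle, J. Weston, L. Bottou and V. Vapnik. Vicinal risk minimization. *Advances in Neural Information Processing Systems*, 13, 2001.

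B. Chazelle and E. Welzl. Quasi-optimal range searching in spaces of finite VC-dimension. *Discrete & Computational Geometry*, 4, 1989.

M. Csikós and N. H. Mustafa. Low-crossing spanning paths via quasi-uniform sampling and their applications. arXiv:2610.32806, 2026.

L. Guth and N. H. Katz. On the Erdős distinct distances problem in the plane. *Annals of Mathematics*, 181, 2015.

S. Har-Peled. Approximating spanning trees with low crossing number. arXiv:0907.1131, 2009.

D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *Journal of Combinatorial Theory A*, 69, 1995.

H. Kaplan, J. Matoušek and M. Sharir. Simple proofs of classical theorems in discrete geometry via the Guth–Katz polynomial partitioning technique. *Discrete & Computational Geometry*, 48, 2012.

F. Mémoli, B. Vose and R. C. Williamson. Geometry and stability of supervised learning problems. arXiv:2403.01660, 2024.

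M. Rudelson and R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Annals of Mathematics*, 164, 2006.

M. Talagrand. The Ajtai–Komlós–Tusnády matching theorem for general measures. In *Probability in Banach Spaces 8*. Birkhäuser, 1992.

M. Talagrand. *Upper and Lower Bounds for Stochastic Processes*, second edition. Springer, 2021.

V. Vapnik. *The Nature of Statistical Learning Theory*, second edition. Springer, 1999.

H. E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133, 1968.

C. Zhang, M.-H. Hsieh and D. Tao. Generalization bounds for vicinal risk minimization principle. arXiv:1811.04351, 2018.
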